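# Sharp Convergence Rates for the Likelihood Matching Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to within one logarithmic factor, the worst-case error of the Likelihood Matching sampler, whose Gaussian reverse steps use an estimated score and an estimated Hessian. With $T$ steps in dimension $d$ and estimation errors $\varepsilon_s,\varepsilon_H$, Qian et al. (2025) bounded its total variation error by $\tilde O(d^3/T+\varepsilon_s+\varepsilon_H/\sqrt T)$. For the same sampler we prove the bound
$$\tilde O\Big(\frac{k^2}{T^2}+\varepsilon_s+\frac{\sqrt k\,\varepsilon_H+\varepsilon_H^2}{T}\Big),$$
where $k\le d+\log T$ is an intrinsic dimension. The data need only a finite second moment. In Kullback–Leibler divergence, the discretization error falls from $\tilde O(d^6/T^2)$ to $\tilde O(k^4/T^4)$. Matching lower bounds show that every term is necessary.

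## 1. Introduction

Diffusion models generate data by reversing a process that gradually adds noise (Ho et al., 2020). The reverse transitions are intractable, so samplers replace them by Gaussian distributions. The score determines the mean of a reverse transition, and the Hessian of the log-density determines its covariance. Likelihood Matching (LM; Qian et al., 2025) learns both functions and uses both when sampling.

Existing guarantees for this sampler add up the Kullback–Leibler (KL) errors of its steps. That sum measures the error of the whole trajectory, although only the last point is returned. Later steps inject fresh noise, which removes much of an earlier error, and the more moments a step matches, the more is removed.

This paper quantifies that effect for arbitrary data distributions. Our contributions are as follows.

- We prove second-order convergence. The discretization error is $O(k^2\log^{2.5}T/T^2)$ in total variation (TV) and $O(k^4\log^5T/T^4)$ in KL. Thus TV accuracy $\varepsilon$ takes $\tilde O(k/\sqrt\varepsilon)$ steps in place of $\tilde O(d^3/\varepsilon)$.
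- We show that the effect of Hessian estimation on TV decays as $1/T$ in place of $1/\sqrt T$, under the same mean-square assumption.
- We prove lower bounds within a factor $\log T$ of both upper bounds, jointly in $d,T,\varepsilon_s,\varepsilon_H$.

All proofs are in Appendix A.

## 2. Related Works

**Covariance-Matched Samplers.** The closest result is Theorem 5.5 of Qian et al. (2025), which builds on Li et al. (2023, 2024). For bounded data, Liang et al. (2025) reduce the dimension dependence of a Hessian-based sampler, and Akhtar et al. (2026) prove an $O(1/T^2)$ path-KL bound with a constant depending on the support radius. These results all give order $1/T$ in TV.

**Other Samplers.** The standard DDPM sampler has error $\tilde O(d/T)$ in TV (Li & Yan, 2025) and $\tilde O(d^2/T^2)$ in KL (Jain & Zhang, 2025; Jiao et al., 2025). Li & Cai (2024) obtain second order with $\tilde O(d^{5/4}/\sqrt\varepsilon)$ steps. Jain & Yin (2026) reach KL error $\tilde O(d^4/T^4)$ with a scheme that makes three score queries per step and needs no Hessian. Our discretization term has that order with $k$ in place of $d$, and comes with a matching lower bound.

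Algorithms of other kinds achieve polylogarithmic dependence on $1/\varepsilon$ (Chen et al., 2026), or about $\sqrt d$ queries when scores are sufficiently accurate (arXiv:2612.27482; arXiv:2612.31494). We do not improve those query complexities. Our lower bound shows that the LM sampler cannot attain them.

**Techniques.** We use the weak-error telescoping of Talay & Tubaro (1990) and, near the final time, integration by parts in the spirit of Bally & Talay (1996). Comparing Gaussian mixtures through Hermite expansions is standard (Wu & Yang, 2020). Summing posterior covariances along the observation process follows Benton et al. (2024). The covering-number dimension and our stopping device are related to those of Li & Yan (2025). Random codebooks appear as hard instances in Xun & Price (2026). Gao & Jiao (2026) use posterior exponential moments, codebooks, and mixtures of a Gaussian with point masses to study score regularity. We use such a mixture to compute the bias of the sampler's output.

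## 3. Background and Motivations

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The standard Gaussian measure is $\gamma$, and $Z,Z'$ denote standard Gaussian vectors. The norm of $L^p(\gamma)$ is $\|\cdot\|_p$, while $\|\cdot\|_{L^p}$ is used for random variables. The Hermite tensor of order $r$ is $\mathrm{He}_r$. The squared Hellinger distance $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most each of $\mathrm{KL}$, $\chi^2$ and $2\,\mathrm{TV}$.

Fix $c_0,c_M\ge1$ and $c_1\ge4c_0+2c_M+20$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these three numbers. The notation $\tilde O$ also hides logarithms.

### 3.2 Preliminaries and Motivations

Let $X_0\sim q_0$ on $\mathbb R^d$ and $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}Z_t$, with $\beta_t=1-\alpha_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. We use the schedule of Li et al. (2023), to which Qian et al. refer:
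$$\delta=\frac{c_1\log T}{T},\qquad\beta_1=T^{-c_0},\qquad\beta_t=\delta\min\{\beta_1(1+\delta)^t,1\}\quad(t\ge2).$$
Let $q_t$ be the density of $X_t$, and put $s_t=\nabla\log q_t$ and $H_t=\nabla^2\log q_t$. Given estimates $\hat s_t$ and symmetric $\hat H_t$ with $I+\beta_t\hat H_t\succeq0$, the LM sampler draws $\tilde X_T\sim\gamma$ and
$$\tilde X_{t-1}\mid\tilde X_t=x\ \sim\ \mathcal N\Big(\frac{x+\beta_t\hat s_t(x)}{\sqrt{\alpha_t}},\ \frac{\beta_t}{\alpha_t}\big(I+\beta_t\hat H_t(x)\big)\Big).\tag{1}$$
Let $\tilde p_t$ be the law of $\tilde X_t$. The TV bound of Qian et al. is
$$\frac{d^3\log^{4.5}T}{T}+\sqrt{\log T}\,\varepsilon_s+\frac{\log T}{\sqrt T}\,\varepsilon_H.\tag{2}$$
Like Li et al., we compare $q_1$ with $\tilde p_1$. Qian et al. state (2) at time $0$, but it must be read at time $1$: their assumptions allow $\mathrm{TV}(q_0,\tilde p_0)=1$ with exact estimates (Appendix A.1).

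Let $N_{\rm cov}\in[1,\infty]$ be the least number of balls of radius $T^{-c_0/2}$ that cover the support of $q_0$. Define
$$k=\log T+\min\{d,\log N_{\rm cov}\},\qquad\eta=k\delta.$$
The sampler does not use $k$. Throughout we assume, for a sufficiently large constant $C_0$, that
$$T\ge C_0k\log^2T.\tag{3}$$
Thus $\eta\log T$ is at most a small constant. For large $T$, condition (3) holds whenever (2) is below one.

It is convenient to index time by signal-to-noise ratio. Put $N=T-1$ and
$$\tau_j=\frac{\bar\alpha_{T-j}}{1-\bar\alpha_{T-j}}\quad(0\le j\le N),\qquad h_j=\tau_{j+1}-\tau_j,\qquad\delta_j=h_j/\tau_j.$$
Let $Y(\tau)=\tau X+B_\tau$, where $X\sim q_0$ and $B$ is an independent Brownian motion. This is a Markov process. Write $Y_j=Y(\tau_j)$, and let $m_j(y),A_j(y),\kappa_j(y)$ be the mean, covariance and third central moment of $X$ given $Y_j=y$. Under this conditioning, put $\xi=X-m_j(y)$.

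**Proposition 3.1.** *With $t=T-j$, the rescaled chain $\sqrt{\bar\alpha_t}X_t/(1-\bar\alpha_t)$ has the law of $(Y_j)_{j\le N}$. Given $Y_j=y$, the normalized increment*
$$z=(Y_{j+1}-y-h_jm_j(y))/\sqrt{h_j}$$
*has the law of $Z+\sqrt{h_j}\xi$, with $Z$ independent of $\xi$. Under the equally rescaled sampler it has law $\mathcal N(b_j,I+h_jA_j+E_j)$, where*
$$b_j=\sqrt{(1+\delta_j)\beta_t}\,(\hat s_t-s_t),\qquad E_j=(1+\delta_j)\beta_t(\hat H_t-H_t).$$
*Moreover, $I+h_jA_j=(1+\delta_j)(I+\beta_tH_t)$ and $\delta_j\asymp\delta$.*

With exact estimates, the sampler therefore replaces $\xi$ by a Gaussian vector with the same covariance. The next section measures the cost of this replacement.

## 4. Methodology

### 4.1 The Error of One Step

Put $K=41k$ and $R_j^2=256K/\tau_j$, so that $h_jR_j^2\asymp\eta$. Call $y$ *regular* at step $j$ if
$$\mathbb E[\exp(\tau_j|\xi|^2/64)\mid Y_j=y]\le e^K.$$
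Define $a_j^2=R_j^{-4}\|A_j\|_F^2+T^{-40}$.

In this section we fix $j$ and a regular $y$, and usually drop the index $j$. Let $f$ be the $\gamma$-density of $Z+\sqrt h\xi$. Let $f^{b,E}$ be the $\gamma$-density of $\mathcal N(b,I+hA+E)$, and put $\bar f=f^{0,0}$. The degree-$r$ Hermite component of $f$ is
$$\varphi_r=\frac{h^{r/2}}{r!}\langle\mathbb E\xi^{\otimes r},\mathrm{He}_r\rangle.$$

**Proposition 4.1.** *We have $a\le1$, $f\ge1/2$, $\bar f\ge1/2$, and*
$$\begin{gathered}\|f-1\|_8\lesssim a\eta,\qquad\|\bar f-f+\varphi_3\|_8\lesssim a\eta^2,\\ \|f-1-\varphi_2\|_8+\|\varphi_3\|_8+\|\bar f-f\|_8\lesssim a\eta^{3/2}.\end{gathered}\tag{4}$$
*There is an absolute $c_*>0$ such that, if $|b|,|b'|,\|E\|_F,\|E'\|_F\le c_*$, then*
$$\|f^{b,E}-f^{b',E'}\|_2+\|\log f^{b,E}-\log f^{b',E'}\|_4\lesssim|b-b'|+\|E-E'\|_F.\tag{5}$$

### 4.2 Smoothing by Later Steps

Take $\ell\in[h,R^{-2}]$ and put $\theta=\sqrt{h/\ell}$, so that $\sqrt\eta\lesssim\theta\le1$. Let $g$ be a bounded function of $Y(\tau_j+\ell)$, and define
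$$u_j(\cdot)=\mathbb E[g\mid Y_j=\cdot\,],\qquad v^2=\mathrm{Var}(g\mid Y_j=y).$$
Let $u$ denote $\mathbb E[g\mid Y_{j+1}]$, viewed as a function of $z$. The discretization and Hessian errors seen by $g$ are
$$e^D=\int(\bar f-f)u\,d\gamma,\qquad e^H=\int(f^{0,E}-\bar f)u\,d\gamma.$$

**Proposition 4.2.** *For $\|E\|_F\le c_*$,*
$$|e^D|\lesssim a\eta^{3/2}\theta^3v,\qquad|e^H|\lesssim\|E\|_F\,\theta^2v.\tag{6}$$
*The leading terms are given by*
$$e^D=-\frac{h^3}{6}\langle\kappa,\nabla^3u_j(y)\rangle+O(a\eta^2\theta^3v),\qquad e^H=\frac h2\langle E,\nabla^2u_j(y)\rangle+O(\|E\|_F\theta^3v).\tag{7}$$

Compared with (4) and (5), the errors are damped by $\theta^3$ and $\theta^2$. Except near the final time we can take $\theta\asymp\sqrt\eta$, and this produces the faster rates.

## 5. Theoretical Analysis

**Assumption 5.1 (Second Moment).** $d+\mathbb E|X_0|^2\le T^{c_M}$.

**Assumption 5.2 (Score Error).** $T^{-1}\sum_{t=2}^T\mathbb E|\hat s_t(X_t)-s_t(X_t)|^2\le\varepsilon_s^2$.

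**Assumption 5.3 (Hessian Error).** $T^{-1}\sum_{t=2}^T\mathbb E\|\hat H_t(X_t)-H_t(X_t)\|_F^2\le\varepsilon_H^2$.

These correspond to the first three assumptions of Qian et al. Their fourth, an eigenvalue bound on the true Hessian, is not needed, since Proposition 3.1 gives $I+\beta_tH_t\succeq I/2$ for $t\ge2$. For the KL bound only, we ask the same of the estimate:
$$I+\beta_t\hat H_t(x)\succeq I/2\qquad(t\ge2,\ x\in\mathbb R^d).\tag{8}$$
Projecting $\hat H_t$ onto this convex set enforces (8) without increasing $\varepsilon_H$.

**Theorem 5.4 (Second-Order Convergence).** *Under (3) and Assumptions 5.1–5.3, the sampler (1) satisfies*
$$\mathrm{TV}(q_1,\tilde p_1)\lesssim\frac{k^2\log^{2.5}T}{T^2}+\sqrt{\log T}\,\varepsilon_s+\frac{\sqrt k\log^{1.5}T}{T}\,\varepsilon_H+\frac{\log^2T}{T}\,\varepsilon_H^2.\tag{9}$$
*If (8) also holds, then*
$$\mathrm{KL}(q_1\|\tilde p_1)\lesssim\frac{k^4\log^5T}{T^4}+\log T\,\varepsilon_s^2+\frac{\log^2T}{T}\,\varepsilon_H^2.\tag{10}$$

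The first term of (9) is smaller than that of (2) by a factor of order at least $dT$. If $x$ denotes the Hessian term of (2), the two Hessian terms of (9) are of order $\sqrt\eta\,x+x^2$. Up to logarithms, $k/\sqrt\varepsilon$ steps give TV error $\varepsilon$ whenever $\varepsilon_s\lesssim\varepsilon$ and $\varepsilon_H\lesssim\sqrt{k\varepsilon}$.

**Theorem 5.5 (Matching Lower Bounds).** *Let $T$ be sufficiently large, $\log^3T\le d\le T/\log^3T$, and $\varepsilon_s,\varepsilon_H\ge0$. Take suprema over all $q_0$ on $\mathbb R^d$ with $\mathbb E|X_0|^2\le2d$ and all estimates satisfying Assumptions 5.2–5.3 and (8). Then*
$$\sup\mathrm{TV}(q_1,\tilde p_1)\gtrsim\min\Big\{1,\ \frac{d^2\log^2T}{T^2}+\sqrt{\log T}\,\varepsilon_s+\frac{\log T}{T}\Big(\min\{\sqrt{d\log T}\,\varepsilon_H,\,d\}+\varepsilon_H^2\Big)\Big\},$$
$$\sup\mathrm{KL}(q_1\|\tilde p_1)\gtrsim\min\Big\{1,\ \frac{d^4\log^4T}{T^4}+\log T\,\varepsilon_s^2+\frac{\log T}{T}\,\varepsilon_H^2\Big\}.$$

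If $U$ is the right side of (9) or (10) with $k=d$, the corresponding lower bound is at least of order $\min\{1,U/\log T\}$. In particular, the improved dependence on $\varepsilon_H$ is specific to TV. In KL, the order $\varepsilon_H^2/T$ is optimal.

## 6. Conclusion

The LM sampler converges at second order for general data and adapts to intrinsic dimension. In total variation it is also less sensitive to Hessian error than a trajectory-level analysis indicates. Our upper and lower bounds differ by at most one factor $\log T$ in the range of Theorem 5.5. Closing that gap and extending the lower bound to other schedules are left for future work.

## A. Technical Results and Proofs

We begin with the schedule. Put $x_t=\beta_1(1+\delta)^t$ and let $t\ge2$. If $x_{t-1}\le1$, then
$$\sum_{i<t}\beta_i=x_t-\beta_1(2\delta+\delta^2)\in[x_t/2,x_t].$$
Otherwise the sum is at least $1/2$. Hence $1-\bar\alpha_{t-1}\asymp\min\{x_t,1\}$. For $t=T-j$ this gives
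$$\beta_t\asymp\delta(1-\bar\alpha_{t-1}),\qquad\delta_j=\frac{\beta_t}{\alpha_t(1-\bar\alpha_{t-1})}\asymp\delta,\qquad\frac{h_{j+1}}{h_j}=1+O(\delta).\tag{11}$$
In particular $\tau_N/\tau_0\le T^{O(1)}$. Also $\tau_N=T^{c_0}-1$.

Since $x_t\ge1$ for $t\ge T/2$, we have $\bar\alpha_T\le T^{-c_1/2}$. Convexity of KL and Assumption 5.1 then give
$$\mathrm{KL}(q_T\|\gamma)\le\tfrac12\big(d\bar\alpha_T^2+\bar\alpha_T\mathbb E|X_0|^2\big)\le T^{-10}.\tag{12}$$
This is the only use of Assumption 5.1.

We use two groups of classical results, all with dimension-free constants.

*Hypercontractivity* (Janson, 1997, Chapter 5). A Hermite component $\varphi$ of degree $r$ satisfies $\|\varphi\|_p\le(p-1)^{r/2}\|\varphi\|_2$ for $p\ge2$. By duality, the degree-$r$ component of a function $G$ has $L^2(\gamma)$ norm at most $2^{r/2}\|G\|_{3/2}$. The operator $\mathsf T_\theta G(z)=\mathbb EG(\theta z+\sqrt{1-\theta^2}Z)$ multiplies that component by $\theta^r$. It maps $L^{3/2}(\gamma)$ into $L^2(\gamma)$ when $\theta^2\le1/2$.

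*Martingale inequalities* (Burkholder, 1973, 1988). Let $D_j$ be $\mathcal F_{j+1}$-measurable random vectors with $\mathbb E[D_j\mid\mathcal F_j]=0$. Then
$$\Big\|\sum_j\mathbb E[|D_j|^2\mid\mathcal F_j]\Big\|_{L^3}\lesssim\Big\|\sum_j|D_j|^2\Big\|_{L^3}\lesssim\Big\|\sum_jD_j\Big\|_{L^6}^2.\tag{13}$$
For real $D_j$,
$$\mathbb E\Big(\sum_jD_j\Big)^6\lesssim\mathbb E\Big(\sum_j\mathbb E[D_j^2\mid\mathcal F_j]\Big)^3+\sum_j\mathbb ED_j^6.\tag{14}$$
Below, $\mathcal F_j$ is generated by $Y_0,\dots,Y_j$.

### A.1 Proof of Proposition 3.1

Jointly in $t=T-j$, the variables $X_t/\sqrt{\bar\alpha_t}$ have the law of $X+B'_{1/\tau_j}$ for a Brownian motion $B'$. Time inversion, $B_\tau=\tau B'_{1/\tau}$, gives the first claim. The exact law of $z$ follows from independence of Brownian increments.

By Tweedie's formulas (Qian et al., 2025, Proposition 4.1), the kernel (1) with $s_t,H_t$ has the exact conditional mean and covariance. The map from $z$ to $X_{t-1}$ is affine, with squared scale
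$$\frac{h_j(1-\bar\alpha_{t-1})^2}{\bar\alpha_{t-1}}=\frac{\beta_t}{\alpha_t(1+\delta_j)}.$$
Rescaling (1) by this factor gives the remaining identities, and (11) gives $\delta_j\asymp\delta$. ∎

*Why time $0$ is excluded.* Let $d=1$, and let $q_0$ have weights proportional to $e^{-x^2/2}$ on $\sqrt{\beta_1}\mathbb Z$. Given $X_1=x$, the posterior weight of $x_0$ is proportional to $\exp(-(x_0-\sqrt{\alpha_1}x)^2/(2\beta_1))$. The posterior variance is therefore at least a constant times $\beta_1$, uniformly in $x$, which means $1+\beta_1H_1\gtrsim1$. All four assumptions of Qian et al. thus hold with exact estimates and constants independent of $T$. Yet $q_0$ is discrete and $\tilde p_0$ has a density.

### A.2 Proof of Proposition 4.1

Regularity and Jensen's inequality give
$$\mathbb Ee^{|\xi|^2/R^2}\le2,\qquad\operatorname{tr}A\le R^2/4.\tag{15}$$
Hence $a\le1$. Jensen's inequality also gives
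$$f(z)=\mathbb Ee^{\sqrt h\langle\xi,z\rangle-h|\xi|^2/2}\ge e^{-h\operatorname{tr}A/2}\ge1/2.$$
The same holds for $\bar f$, with $\xi$ replaced by $\bar\xi\sim\mathcal N(0,A)$.

Let $\xi'$ be an independent copy of $\xi$, and put $U=|\langle\xi,\xi'\rangle|/R^2$. Regularity gives $\mathbb Ee^{8KU}\le e^{2K}$. On $\{U>1\}$ we have $U^r\le r!\,e^{8KU-7K}$. Thus, for $r\ge2$,
$$R^{-2r}\|\mathbb E\xi^{\otimes r}\|_F^2\le\mathbb EU^r\le\mathbb EU^2+r!\,e^{-5K}\le r!\,a^2.$$
The same bound holds for $\bar\xi$. Indeed, its odd moments vanish, and its even moment of order $r$ is a sum of $(r-1)!!\le\sqrt{r!}$ tensors of norm $\|A\|_F^{r/2}$.

The degree-$r$ Hermite components of $f$ and $\bar f$ therefore have $L^2$ norm at most $a(hR^2)^{r/2}$, and $L^8$ norm at most $a(7hR^2)^{r/2}$. The two expansions agree through degree two. Both have zero first component, and $\bar f$ has zero third component. Summing geometric series proves (4).

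For (5), write $\Sigma=I+hA+E$, $M=I-\Sigma^{-1}$ and $\zeta=\Sigma^{-1}b$. By (3) we may assume $h\|A\|_F\le c_*$. Then
$$\log f^{b,E}(z)=c+\langle\zeta,z\rangle+\tfrac12\langle M,zz^\top-I\rangle,\qquad c=\tfrac12\big(\operatorname{tr}M+\log\det(I-M)-\langle b,\zeta\rangle\big).$$
The gradient of $\operatorname{tr}M+\log\det(I-M)$ in $M$ is $I-\Sigma$, which has Frobenius norm at most $2c_*$. Hence $(c,\zeta,M)$ is Lipschitz in $(b,E)$ with an absolute constant. Hypercontractivity gives the bound on the logarithms.

For small $c_*$,
$$\|f^{b,E}\|_4^4=\exp\big(4c-2\operatorname{tr}M-\tfrac12\log\det(I-4M)+8\zeta^\top(I-4M)^{-1}\zeta\big)\lesssim1.$$
The inequality $|x-x'|\le(x+x')|\log x-\log x'|$ and Hölder's inequality finish the proof. ∎

### A.3 Proof of Proposition 4.2

Subtract a constant so that $u_j(y)=0$. View $g$ as a function of $z'=(Y(\tau_j+\ell)-y-\ell m)/\sqrt\ell$. By the Cameron–Martin formula, $(z,z')$ has density
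$$F(z')=\mathbb Ee^{\sqrt\ell\langle\xi,z'\rangle-\ell|\xi|^2/2}$$
with respect to a standard Gaussian pair with correlation $\theta$. Consequently
$$V:=uf=\mathsf T_\theta(gF).$$

With three independent copies of $\xi$, (15) gives
$$\|F\|_3^3=\mathbb E\exp\Big(\ell\sum_{i<l}\langle\xi^i,\xi^l\rangle\Big)\le8.$$
Hence $\|gF\|_{3/2}\le\|g\sqrt F\|_2\|\sqrt F\|_6\lesssim v$. The Hermite components of $V$ therefore satisfy $V_0=0$ and $\|V_r\|_2\lesssim(\sqrt2\theta)^rv$.

Write $V_{\le l}=\sum_{r\le l}V_r$. We claim that
$$\|u-V_{\le l}\|_2\lesssim\theta^{l+1}v\qquad(l=1,2).\tag{16}$$
For $\theta>1/2$, this follows from $\|u\|_2^2\le2\int u^2f\,d\gamma\le2v^2$. For $\theta\le1/2$, write
$$u-V_{\le l}=\frac{(V-V_{\le l})+V_{\le l}(1-f)}{f}.$$
The first term in the numerator has $L^2$ norm $O(\theta^{l+1}v)$. The second has norm at most $\|V_{\le l}\|_4\|f-1\|_4\lesssim\theta\eta v\lesssim\theta^3v$. This proves (16).

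Now $\bar f-f$ is orthogonal to polynomials of degree at most two, and $f^{0,E}-\bar f$ is orthogonal to affine functions. So (4), (5) and (16) give (6).

For (7), put $e_\zeta(z)=e^{\langle\zeta,z\rangle-|\zeta|^2/2}$. Moving the starting point from $y$ to $y+\sqrt h\zeta$ multiplies the transition density of $Y(\tau_j+\ell)$ by $e_{\theta\zeta}(z')/\mathbb Ee^{\sqrt h\langle\zeta,\xi\rangle}$. Therefore
$$u_j(y+\sqrt h\zeta)=\frac{\int Ve_\zeta\,d\gamma}{\int fe_\zeta\,d\gamma}.$$
At $\zeta=0$, the $r$th derivatives of the numerator and denominator are $\nabla^rV_r$ and $\nabla^r\varphi_r$. Since $V_0=\varphi_1=0$,
$$h\nabla^2u_j(y)=\nabla^2V_2,\qquad h^{3/2}\nabla^3u_j(y)=\nabla^3(V_3-V_1\varphi_2).\tag{17}$$

We have $\int(f^{0,E}-\bar f)V_{\le2}\,d\gamma=\frac12\langle E,\nabla^2V_2\rangle$. With (5), (16) and (17), this proves the expansion of $e^H$.

Next, $\bar f-f+\varphi_3$ is orthogonal to $V_{\le2}$, so
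$$e^D=-\int\varphi_3u\,d\gamma+O(a\eta^2\theta^3v).$$
Decompose
$$u=V-V_1\varphi_2-(u-V_1)(f-1)-V_1(f-1-\varphi_2).$$
Against $\varphi_3$, the last two terms contribute $O(a\eta^{3/2}(\theta^2\eta+\theta\eta^{3/2})v)=O(a\eta^2\theta^3v)$. By Gaussian integration by parts and (17), the first two contribute
$$\int\varphi_3(V_3-V_1\varphi_2)\,d\gamma=\frac{h^3}6\langle\kappa,\nabla^3u_j(y)\rangle.\qquad∎$$

### A.4 Proof of Theorem 5.4

Let $\mathbf 1_j$ indicate that $Y_j$ is regular at step $j$. The following three lemmas are proved in Appendix A.6.

**Lemma A.1.** *For every $j$, $\mathbb E\exp(\tau_j|X-m_j(Y_j)|^2/64)\le e^k$. Consequently $\mathbb E(1-\mathbf 1_j)\le T^{-40}$, and $\|X-m_j(Y_j)\|_{L^p}\lesssim\sqrt{k/\tau_j}$ for each fixed $p$.*

**Lemma A.2.** *For every $\tau>0$, $\big\|\sum_{j:\tau\le\tau_j<2\tau}\mathbf 1_ja_j^2\big\|_{L^3}\lesssim1/\eta$. Consequently $S=\sum_{j<N}\mathbf 1_ja_j^2$ satisfies $\|S\|_{L^3}\lesssim(\log T)/\eta$.*

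**Lemma A.3.** *Let $u_{j+1}$ be bounded with $\mathbb Eu_{j+1}(Y_{j+1})^2\le1$, and let $u_j(y)=\mathbb E[u_{j+1}(Y_{j+1})\mid Y_j=y]$. Put*
$$J_j^{(2)}=\langle A_j,\nabla^2u_j\rangle(Y_j),\qquad J_j^{(3)}=\langle\kappa_j,\nabla^3u_j\rangle(Y_j).$$
*Then $h_j^r\,\mathbb E[(1-\mathbf 1_j)|J_j^{(r)}|]\lesssim T^{-10}$ for $r=2,3$, and $h_j^3|\mathbb EJ_j^{(3)}|\lesssim\eta^3$.*

Let $P$ be the law of $(Y_j)_{j\le N}$. Expectations are under $P$ unless marked otherwise. Let $\tilde P$ be the law of the rescaled sampler, and $\hat P$ its law when started from the exact distribution of $Y_0$. Put $\Delta=\eta^4\log T$. By Proposition 3.1,
$$\mathcal E_s:=\sum_j\mathbb E|b_j|^2\lesssim\varepsilon_s^2\log T,\qquad\mathcal E_H:=\sum_j\mathbb E\|E_j\|_F^2\lesssim\delta^2T\varepsilon_H^2.$$
Write $\mathcal E=\mathcal E_s+\mathcal E_H$.

#### Step 1: Controlling the likelihood ratio

Call $Y_j$ *good* if it is regular and $|b_j|,\|E_j\|_F\le c_*$. At a good state, let $\hat f=f^{b_j,E_j}$, and let $\rho_j=\hat f/f$ be evaluated at the next normalized increment. Put $L_j=\prod_{i<j}\rho_i$.

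Let $\sigma$ be the first $j\le N$ at which either $|L_j-1|>1/2$, or $j<N$ and $Y_j$ is not good. Let $\mathcal B$ be the event that such a $j$ exists, and set $\sigma=N$ otherwise. The probability measure $Q=L_\sigma P$ follows the sampler until $\sigma$ and the exact chain afterwards. It agrees with $\hat P$ outside $\mathcal B$, so
$$\mathrm{TV}(Q,\hat P)\le Q(\mathcal B).\tag{18}$$

Put $W_j=L_j\mathbf 1\{j<\sigma\}\in[0,3/2]$. Then $L_\sigma-1=M'+M''$ for the martingale sums
$$M'=\sum_jW_j\frac{\bar f-f}{f},\qquad M''=\sum_jW_j\frac{\hat f-\bar f}{f}.$$
Proposition 4.1, Lemma A.2 and (14) give
$$\mathbb E(M'')^2\lesssim\mathcal E,\qquad\mathbb E(M')^2\lesssim\eta^2\log T,$$
$$\mathbb E(M')^6\lesssim\mathbb E(\eta^3S)^3+\eta^9\mathbb ES\lesssim\eta^6\log^3T\lesssim\Delta.$$

If $|L_\sigma-1|>1/2$, then $1+L_\sigma\lesssim(M')^6+(M'')^2$. On the rest of $\mathcal B$, we have $L_\sigma\le3/2$ and some state is not good. By Lemma A.1 and Markov's inequality, the latter has probability $O(T^{-39}+\mathcal E)$. Therefore
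$$P(\mathcal B)+Q(\mathcal B)\lesssim\Delta+\mathcal E.\tag{19}$$
By Doob's inequality and (19), the variable $W^*=\max_{j<N}|W_j-1|\le1$ satisfies
$$\mathbb E(W^*)^2\lesssim\eta^2\log T+\mathcal E.\tag{20}$$

#### Step 2: Controlling the error away from the final time

Let $G$ be a bounded function of $Y_N$ with $\mathbb EG^2\le1$. Put $M(\tau)=\mathbb E[G\mid Y(\tau)]$ and $u_j(Y_j)=M(\tau_j)$. Since $L_\sigma-1=\sum_jW_j(\rho_j-1)$,
$$\mathbb E_QG-\mathbb EG=\sum_j\mathbb E\big[W_j(e_j^D+e_j^H+e_j^S)\big],\qquad e_j^S=\int(\hat f-f^{0,E_j})u\,d\gamma.\tag{21}$$

At good states, (5) and $f\ge1/2$ give $|e_j^S|\lesssim|b_j|\,\mathrm{Var}(M(\tau_{j+1})\mid Y_j)^{1/2}$. The expected variances sum to at most one. So the score terms contribute $O(\sqrt{\mathcal E_s})$ in total.

For the other terms, apply Proposition 4.2 with
$$\ell_j=\min\{R_j^{-2},\tau_N-\tau_j\},\qquad g=M(\tau_j+\ell_j).$$
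Let $\mathcal J=\{j<N:\tau_N-\tau_j<R_j^{-2}\}$. For $j\notin\mathcal J$ we have $\theta_j^2\asymp\eta$. Each point lies in $O(1/\eta)$ of the intervals $[\tau_j,\tau_j+\ell_j]$. Moreover, $\mathbb Ev_j^2$ is the increment of the nondecreasing function $\tau\mapsto\mathbb EM(\tau)^2$ over that interval. Hence
$$\mathbb E\sum_{j\notin\mathcal J}\theta_j^2v_j^2\lesssim1.\tag{22}$$
By (6) and Cauchy–Schwarz,
$$\sum_{j\notin\mathcal J}\mathbb E\big[W_j(|e_j^D|+|e_j^H|)\big]\lesssim\eta^{5/2}\sqrt{\mathbb ES}+\sqrt{\eta\mathcal E_H}\lesssim\sqrt\Delta+\sqrt{\eta\mathcal E_H}.$$

#### Step 3: Controlling the error near the final time

For $j\in\mathcal J$ we have $\tau_N\le2\tau_j$. By (11), it follows that $\theta_j^2\asymp1/(N-j)$, $|\mathcal J|\lesssim1/\eta$ and $\beta_{T-j}\lesssim\delta/T$. Also $\mathbb Ev_j^2\le1$.

Since $\sum_{\mathcal J}\theta_j^4\lesssim1$, the Hessian terms in $\mathcal J$ contribute at most a constant times
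$$\Big(\sum_{j\in\mathcal J}\mathbb E\|E_j\|_F^2\Big)^{1/2}\lesssim\frac{\delta\varepsilon_H}{\sqrt T}.$$

For the discretization terms, write
$$W_je_j^D=\mathbf 1_j(W_j-1)e_j^D+\mathbf 1_j\Big(e_j^D+\frac{h_j^3}6J_j^{(3)}\Big)+(1-\mathbf 1_j)\frac{h_j^3}6J_j^{(3)}-\frac{h_j^3}6J_j^{(3)}.$$
Take expectations and sum over $\mathcal J$, using $\sum_{\mathcal J}\theta_j^3\lesssim1$. By (6), (7) and Lemma A.3, the four sums are respectively
$$O(\eta^{3/2}\|W^*\|_{L^2}),\qquad O(\eta^2),\qquad O(T^{-9}),\qquad O(\eta^2).$$

Combine these with (20) and Step 2, and take the supremum over $G$. For the final marginals $Q_N,P_N$ we obtain
$$\sqrt{\chi^2(Q_N\|P_N)}\lesssim\sqrt\Delta+\sqrt{\log T}\,\varepsilon_s+\sqrt{\eta\delta^2T}\,\varepsilon_H.\tag{23}$$
Together, (12), (18), (19) and (23) prove (9). Here we use $\Delta\lesssim\sqrt\Delta$, and we may assume $\varepsilon_s^2\log T\le1$ because $\mathrm{TV}\le1$.

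#### Step 4: Controlling the KL divergence

Assume (8), so that $\rho_j$ and $L_j$ are defined and positive at all states. Let $\psi(x)=x(\log x-5)+e^4$ for $x\ge e^4$, and $\psi(x)=0$ otherwise. This function is convex, and
$$x\log x-x+1\lesssim(\sqrt x-1)^2+\psi(x),\qquad\psi(x)\le x(\log x-4)_+.$$
Data processing for the $\psi$-divergence gives
$$\mathrm{KL}(q_1\|\tilde p_1)\lesssim\mathrm{Hel}^2(q_1,\tilde p_1)+\mathbb E\Big(\log\frac{dP}{d\tilde P}-4\Big)_+.$$
The Hellinger term is bounded by the right side of (10), using the triangle inequality with (12), (18), (19) and (23).

Let $\Lambda$ be the log-density ratio of the initial laws. The second term is at most
$$\mathbb E(\Lambda-1)_++\mathbb E(-\log L_\sigma-3)_++\mathbb E\big(\log(L_\sigma/L_N)\big)_+.\tag{24}$$
The first term of (24) is at most $\mathrm{KL}(q_T\|\gamma)$, because $x(\log x-1)_+\le x\log x-x+1$.

For the second term, use $L_{\sigma-1}\ge1/2$ when $\sigma\ge1$, and $\bar f\ge1/2$. These give
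$$(-\log L_\sigma-3)_+\le\sum_{j<\sigma}(-\log\rho_j-2)_+\lesssim\sum_{j<\sigma}\big[(f-\bar f)^4+\log^2(\bar f/\hat f)\big].$$
By Proposition 4.1 and $\|f\|_2\lesssim1$, the expectation is $O(\eta^6\mathbb ES+\mathcal E)=O(\Delta+\mathcal E)$.

The variable in the third term vanishes outside $\mathcal B$. The negative part of $\log(L_\sigma/L_N)$ is at most $L_N/L_\sigma$, which has conditional mean one given $\mathcal F_\sigma$. So the third term is at most
$$P(\mathcal B)+\mathbb E\sum_{\sigma\le j<N}\mathrm{KL}(f\|\hat f).$$
Since $f$ and $\bar f$ share two moments and $\log(\bar f/\hat f)$ is quadratic,
$$\mathrm{KL}(f\|\hat f)=\mathrm{KL}(f\|\bar f)+\mathrm{KL}(\bar f\|\hat f).$$

Let $\Sigma\succeq I$ and $\hat\Sigma\succeq I/2$ be the covariances of $\bar f$ and $\hat f$. Their symmetrized KL divergence is
$$\tfrac12\operatorname{tr}(\Sigma^{-1}E_j\hat\Sigma^{-1}E_j)+\tfrac12b_j^\top(\Sigma^{-1}+\hat\Sigma^{-1})b_j\lesssim\|E_j\|_F^2+|b_j|^2.$$
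These terms contribute $O(\mathcal E)$.

At regular states, $\mathrm{KL}(f\|\bar f)\le2\|f-\bar f\|_2^2\lesssim a_j^2\eta^3$. These terms contribute at most a constant times
$$\mathbb E[\mathbf 1_{\mathcal B}\,\eta^3S]\le P(\mathcal B)+\mathbb E(\eta^3S)^3\lesssim\Delta+\mathcal E.$$
At every state, $\mathrm{KL}(f\|\bar f)\le\int f\log f\,d\gamma\le h_j\operatorname{tr}A_j/2$. By Lemma A.1 and Cauchy–Schwarz, irregular states contribute $O(T^{-19})$. This proves (10). ∎

### A.5 Proof of Theorem 5.5

It suffices to attain each term separately. Below, $o(1)$ refers to $T\to\infty$, uniformly in the stated range of $d$.

#### Step 1: The discretization term and the linear Hessian term

The preceding proofs remain valid for any larger $k$ satisfying (3). Take $k=d+\log T$, so that $\eta\asymp d\log T/T\lesssim\log^{-2}T$.

Fix a small constant $\pi\in(0,1)$. Let $n=\lceil2^{d/2}\rceil$, draw a codebook $x_1,\dots,x_n$ independently from $\gamma$, and set
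$$q_0=\frac1{1+\pi}\Big(\gamma+\frac\pi n\sum_{i=1}^n\delta_{x_i}\Big).$$
Let $w_0(\tau,y)$ be the posterior probability of the Gaussian component given $Y(\tau)=y$. We test the sampler on $G=w_0(\tau_N,Y_N)\in[0,1]$, for which $u_j=w_0(\tau_j,\cdot)$.

Use the exact score. Let $\mathcal W=\{j:|\tau_j-1|\le d^{-1/3}\}$, and choose the Hessian estimate so that
$$E_j=-\epsilon\,h_jA_j\,\mathbf 1_j\,\mathbf 1\{j\in\mathcal W\},\qquad\epsilon=c\min\{1,\varepsilon_H\sqrt{\log T/d}\},$$
where $c$ is a small constant. Then (8) holds, and every regular state is good. Lemma A.2 gives $\mathcal E_H\lesssim\epsilon^2\eta$. Since $\beta_{T-j}\asymp\delta$ on $\mathcal W$, the left side of Assumption 5.3 is $O(\epsilon^2d/\log T)$. So that assumption holds for small $c$.

The martingale $w_0(\tau,Y(\tau))$ is defined beyond $\tau_N$. We may therefore take $\ell_j=R_j^{-2}$ at every step, and (22) holds with the sum over all $j$. We simplify (21) in three stages.

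First, replace $W_j$ by $\mathbf 1_j$. Use (6), Cauchy–Schwarz in $j$, and Hölder's inequality with exponents $4,4,2$. By Lemma A.2, (20) and (22), the cost is at most a constant times
$$\|W^*\|_{L^4}\big(\eta^2\sqrt{\log T}+\epsilon\eta\big)\lesssim(\eta^2\log T+\epsilon^2\eta)^{1/4}\big(\eta^2\sqrt{\log T}+\epsilon\eta\big)=o(\eta^2+\epsilon\eta).$$
The last step uses $\eta\lesssim\log^{-2}T$ and $\eta\sqrt{\epsilon\eta}\le\eta^2+\epsilon\eta$.

Second, replace $e_j^D,e_j^H$ by their leading terms in (7). This costs $O(\sqrt\eta(\eta^2\sqrt{\log T}+\epsilon\eta))=o(\eta^2+\epsilon\eta)$.

Third, remove $\mathbf 1_j$ by Lemma A.3. With (18) and (19), we obtain, uniformly over codebooks,
$$\mathbb E_{\hat P}G-\mathbb EG=-\frac16\sum_jh_j^3\,\mathbb EJ_j^{(3)}-\frac\epsilon2\sum_{j\in\mathcal W}h_j^2\,\mathbb EJ_j^{(2)}+o(\eta^2+\epsilon\eta)+O(\epsilon^2\eta).\tag{25}$$

Fix $j_*\in\mathcal W$ and put $\eta_*=d\,h_{j_*}/2\asymp\eta$. The next lemma is proved in Appendix A.6.

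**Lemma A.4.** *For fixed $\pi$, with expectations also taken over the codebook,*
$$\sum_jh_j^3\,\mathbb EJ_j^{(3)}=-\eta_*^2\Big(\frac{2\pi}{15}+O(\pi^2)+o(1)\Big),\qquad\sum_{j\in\mathcal W}h_j^2\,\mathbb EJ_j^{(2)}=-\eta_*\Big(\frac\pi3+O(\pi^2)+o(1)\Big).$$

Choose $\pi$ small, then $c$ small, then $T$ large. The codebook average of (25) is then $\gtrsim\eta^2+\epsilon\eta$. The event $n^{-1}\sum_i|x_i|^2>2d$ has probability $e^{-\Omega(nd)}=o(\eta^2)$. Hence some codebook has $\mathbb E|X_0|^2\le2d$ and bias $\gtrsim\eta^2+\epsilon\eta$. By (12),
$$\mathrm{TV}(q_1,\tilde p_1)\gtrsim\frac{d^2\log^2T}{T^2}+\frac{\log T}T\min\{d,\sqrt{d\log T}\,\varepsilon_H\}.$$
Pinsker's inequality gives the first KL term.

#### Step 2: The score term

Take $q_0=\gamma$ and the exact Hessian $-I$. Then (1) becomes
$$\tilde X_{t-1}=\sqrt{\alpha_t}\tilde X_t+\sqrt{\beta_t}Z_t+\frac{\beta_t}{\sqrt{\alpha_t}}(\hat s_t-s_t).$$
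By (11), there are $\asymp1/\delta$ indices with $\bar\alpha_t\in[1/4,1/2]$, and $\beta_t\asymp\delta$ at each. At these indices set $\hat s_t-s_t=\epsilon e_1$, where now $\epsilon=c\min\{1,\varepsilon_s\sqrt{\log T}\}$. Use the exact score elsewhere.

Assumption 5.2 holds for small $c$. The output law is $\mathcal N(\mu e_1,I)$ with $\mu\asymp\epsilon$. Thus $\mathrm{TV}\gtrsim\epsilon$ and $\mathrm{KL}\gtrsim\epsilon^2$.

#### Step 3: The quadratic Hessian term

We may assume $\varepsilon_H\ge T^{-2}$, since otherwise Step 1 dominates this term. Take $q_0=\gamma$, the exact score, and $\hat H_t=-I+(\alpha_t/\beta_t)D_t$. The transition from $x$ is then $\mathcal N(\sqrt{\alpha_t}x,\beta_t(I+D_t(x)))$. Only two consecutive matrices $D_t$ will be nonzero. The first moves mass into a set of tiny Gaussian measure, and the second makes a large error there.

Fix $t$ with $\bar\alpha_t\in[1/4,1/2]$. For a large constant $C$ and a small constant $c$, put
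$$M=\lceil C\log T\rceil<d,\qquad p=c\min\{1,\varepsilon_H^2\log T/T\},\qquad\omega=\sqrt{\alpha_t/\beta_t}.$$
Let $\mathcal A\subset\mathbb R$ have Gaussian measure $p$, and set
$$D_t(x)=\tfrac14\mathbf 1\{x_d\in\mathcal A\}\operatorname{diag}(\cos\omega x_1,\dots,\cos\omega x_M,0,\dots,0).$$
The mean-square Hessian error at this step is at most $pM/\beta_t^2\le T\varepsilon_H^2/2$, if $c$ is small relative to $1/C$.

We have $\tilde X_t\sim\gamma$. Given $\tilde X_{t,d}\in\mathcal A$, the first $M$ coordinates of $\tilde X_{t-1}$ are independent. For a standard normal scalar $\zeta$, each satisfies
$$\mathbb E\cos(\tilde X_{t-1,i}/\sqrt{\beta_t})=\mathbb E\big[\cos(\omega\zeta)e^{-1/2-\cos(\omega\zeta)/8}\big].$$
As $\omega\to\infty$, the phase $\omega\zeta$ becomes uniform on the circle. The right side therefore tends to a negative absolute constant, which we call $-4c'$. Under $\gamma$, the corresponding mean is $e^{-1/(2\beta_t)}>0$.

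Let $\mathcal O=\{x:M^{-1}\sum_{i\le M}\cos(x_i/\sqrt{\beta_t})\le-c'\}$. For large $C$, Hoeffding's inequality gives
$$\gamma(\mathcal O)\le T^{-20},\qquad\tilde p_{t-1}(\mathcal O)\ge p/2.$$
Set $D_{t-1}=T^4\mathbf 1_{\mathcal O}\,e_de_d^\top$. Its mean-square Hessian error is $O(T^{-10})\le T\varepsilon_H^2/2$. Thus Assumption 5.3 and (8) hold.

Given any value of $\tilde X_{t-1}$ in $\mathcal O$, the last coordinate of $\tilde X_1$ is Gaussian with variance $\gtrsim T^3$. Therefore
$$\tilde p_1(|x_d|>T)\ge p/4,\qquad q_1(|x_d|>T)\le2e^{-T^2/2}.$$
It follows that $\mathrm{TV}\gtrsim p$ and $\mathrm{KL}\ge\mathrm{Hel}^2\gtrsim p$. ∎

### A.6 Proof of auxiliary lemmas

#### Proof of Lemma A.1

Write $\tau=\tau_j$, and let $X'$ be a conditionally independent copy of $X$ given $Y_j$. By Jensen's inequality, it suffices to bound $\Xi=\mathbb E\exp(\tau|X-X'|^2/64)$.

Both $(Y_j-\tau X)/\sqrt\tau$ and $(Y_j-\tau X')/\sqrt\tau$ are standard Gaussian. Cauchy–Schwarz therefore gives $\Xi\le\mathbb Ee^{|Z|^2/16}\le e^d$.

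Suppose next that $N_{\rm cov}<\infty$. Partition the support into $N_{\rm cov}$ cells $C_i$, each contained in a ball with center $o_i$ and radius $r=\tau^{-1/2}$. Let $p_i$ be the subprobability density of $Y_j$ on $\{X\in C_i\}$, and let $p=\sum_ip_i$. Splitting the integral along the bisector of $\tau o_i$ and $\tau o_l$ gives
$$\Pr(X\in C_i,X'\in C_l)=\int\frac{p_ip_l}{p}\le\int\min\{p_i,p_l\}\le\big(q_0(C_i)+q_0(C_l)\big)e^{-\tau(|o_i-o_l|/2-r)_+^2/2}.$$
Hence $\Pr(|X-X'|>x)\le2N_{\rm cov}e^{-\tau x^2/32}$ for $x\ge8r$. Integrating gives $\Xi\le e+2N_{\rm cov}\le TN_{\rm cov}$.

Thus $\Xi\le e^k$. The two consequences follow from Markov's and Jensen's inequalities. ∎

#### Proof of Lemma A.2

Put $D_j=m_{j+1}(Y_{j+1})-m_j(Y_j)$. Given $Y_j$, we have $\mathrm{Cov}(D_j,z)=\sqrt{h_j}A_j$ and $\mathrm{Cov}(z)=I+h_jA_j$. At a regular state, projecting $D_j$ onto linear functions of $z$ gives
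$$\mathbb E[|D_j|^2\mid Y_j]\ge h_j\operatorname{tr}\big(A_j(I+h_jA_j)^{-1}A_j\big)\ge\tfrac12h_j\|A_j\|_F^2.$$
Hence
$$\mathbf 1_ja_j^2\lesssim\frac{\tau_j}{k\eta}\,\mathbb E[|D_j|^2\mid Y_j]+T^{-40}.$$
Let $i$ be the first index with $\tau_i\in[\tau,2\tau)$. By (13) and Lemma A.1, the sum of the conditional variances over this range has $L^3$ norm $\lesssim\|X-m_i(Y_i)\|_{L^6}^2\lesssim k/\tau$. This proves the first claim. The grid is covered by $O(\log T)$ such ranges, which proves the second. ∎

#### Proof of Lemma A.3

Drop the index $j$ from $h,\tau,m,A,\kappa,Y$. Let $\zeta=\sqrt h(X'-m)$ for a fresh posterior sample $X'$, and let $\mathbb E'$ average over $X'$. Differentiating the transition density as in Appendix A.3 gives $h^rJ_j^{(r)}=\mathbb E[u_{j+1}(Y_{j+1})\Theta_r\mid Y]$, where
$$\Theta_2=\mathbb E'\big[\langle\zeta,z\rangle^2-\zeta^\top(I+hA)\zeta\big],$$
$$\Theta_3=\mathbb E'\big[\langle\zeta,z\rangle^3-3\langle\zeta,z\rangle\,\zeta^\top(I+hA)\zeta\big]-\|\mathbb E'\zeta^{\otimes3}\|_F^2.$$
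Recall that $z=Z+\sqrt h\xi$. By Lemma A.1, every fixed moment of $|\zeta|$, $h\operatorname{tr}A$ and $\langle\zeta,z\rangle$ is $O(1)$. So $\|\Theta_r\|_{L^4}\lesssim1$, and Hölder's inequality with exponents $2,4,4$ proves the first claim.

For the second claim, let $X^1,\dots,X^4$ be conditionally independent posterior samples, and put $D_i=X^1-X^i$. Then $\kappa=\mathbb E[D_2\otimes D_3\otimes D_4\mid Y]$. Let $p$ be the density of $Y$. With respect to $dy\otimes q_0^{\otimes4}$, the joint density of $(Y,X^1,\dots,X^4)$ is
$$\Pi\propto p(y)^{-3}\prod_{i=1}^4e^{-|y-\tau x^i|^2/(2\tau)}.$$
Its logarithmic derivatives in $y$ are
$$\nabla\log\Pi=X^1-\frac Y\tau+\sum_{i=2}^4(X^i-m),\qquad\nabla^2\log\Pi=-\frac I\tau-3A,\qquad\nabla^3\log\Pi=-3\kappa.$$
These quantities and the derivatives of $u_j$ have finite moments of all orders. We may therefore integrate by parts in $y$ with the samples fixed:
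$$\mathbb EJ_j^{(3)}=-\mathbb E\Big[u_j(Y)\,\frac{\partial_{D_2}\partial_{D_3}\partial_{D_4}\Pi}{\Pi}\Big].\tag{26}$$

Write $\partial_{D_2}\log\Pi=\nu-\lambda$, with $\lambda=\langle D_2,Y/\tau-X^1\rangle$ and $\nu=\sum_{i\ge2}\langle D_2,X^i-m\rangle$. Lemma A.1 gives $\|\nu\|_{L^6}\lesssim k/\tau$. The identity $\int\partial_{D_2}(\lambda^5\Pi)\,dy=0$ yields
$$\mathbb E\lambda^6=\mathbb E\lambda^5\nu+5\,\mathbb E[\lambda^4|D_2|^2]/\tau.$$
By Hölder's inequality, $\|\lambda\|_{L^6}^2\lesssim(k/\tau)\|\lambda\|_{L^6}+k/\tau^2$. Hence $\|\lambda\|_{L^6}\lesssim k/\tau$.

By symmetry, each first derivative of $\log\Pi$ along $D_2,D_3,D_4$ is $O(k/\tau)$ in $L^6$. By Lemma A.1, the second derivatives along these directions are $O(k^2/\tau^2)$ in $L^3$, and the third is $O(k^3/\tau^3)$ in $L^2$. The ratio in (26) is therefore $O(k^3/\tau^3)$ in $L^2$. Since $hk/\tau\asymp\eta$, the claim follows. ∎

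#### Proof of Lemma A.4

*Posterior weights.* At time $\tau$, put
$$\bar x=\frac y{1+\tau},\qquad\nu_y=\mathcal N\Big(\bar x,\frac I{1+\tau}\Big),\qquad\varrho=\frac d{1+\tau},\qquad\lambda_i=\frac\pi n\frac{d\nu_y}{d\gamma}(x_i).$$
The posterior is $\mu_y=w_0\nu_y+\sum_{i\ge1}w_i\delta_{x_i}$, where $w_0=(1+\sum_i\lambda_i)^{-1}$ and $w_i=w_0\lambda_i$. Let $\hat w_i=\lambda_i/(1+\lambda_i)\ge w_i$.

Let $\mathbb E_0$ average over the codebook and an independent $Y\sim\mathcal N(0,\tau(1+\tau)I)$. For any integrable $\Phi$, we have $\mathbb E[w_0\Phi]=\mathbb E_0\Phi/(1+\pi)$. Under $\mathbb E_0$ and given $Y=y$, the $\lambda_i$ are independent, and the mean of the random measure $\lambda_i\delta_{x_i}$ is $(\pi/n)\nu_y$.

*A summation formula.* Let $F$ be a fixed polynomial divisible by $w^2$, and let $r\in\{2,3\}$. We claim that
$$\sum_j(h_j\varrho_j)^r\,n\,\mathbb E_0F(\hat w_1)=\pi\eta_*^{r-1}\Big(2\int_0^1\frac{F(w)}{w^2}\,dw+o(1)\Big),\tag{27}$$
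where the $j$th term is evaluated at $\tau_j$, and the sum runs over either $\mathcal W$ or all steps.

Put $\psi(x)=e^{-x}F(e^x/(1+e^x))$. Then $|\psi(x)|\lesssim e^{-|x|}$ and $\int\psi=\int_0^1F(w)w^{-2}dw$. Changing the law of $x_1$ from $\gamma$ to $\nu_Y$ gives $n\mathbb E_0F(\hat w_1)=\pi\mathbb E\psi(\log\lambda_1)$.

Under the new law, $x_1$ and $x_1'=\sqrt{1+\tau_j}(x_1-\bar x)$ are jointly standard Gaussian with correlation $(1+\tau_j)^{-1/2}$. Therefore
$$\log\lambda_1=\iota_j+\frac{|x_1|^2-|x_1'|^2}2\ \overset d=\ \iota_j+\sqrt{\frac{\tau_j}{1+\tau_j}}\langle Z,Z'\rangle,\qquad\iota_j=\log\frac\pi n+\frac d2\log(1+\tau_j),$$
with $Z,Z'$ independent.

For $j\notin\mathcal W$ we have $|\iota_j|\gtrsim d^{2/3}$, so Bernstein's inequality gives $\mathbb E|\psi(\log\lambda_1)|\le e^{-\Omega(d^{1/3})}$. Since $\sum_j(h_j\varrho_j)^r\lesssim\eta^{r-1}d\log T$ and $\log T\le d^{1/3}$, these steps contribute $o(\eta^{r-1})$.

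On $\mathcal W$, which has $O(d^{-1/3}/\delta)$ elements, (11) gives uniformly
$$(h_j\varrho_j)^r=2\eta_*^{r-1}(\iota_{j+1}-\iota_j)(1+o(1)).$$
Condition on $Z'$ with $d/2\le|Z'|^2\le2d$; the complement has probability $e^{-\Omega(d)}$. Then $\log\lambda_1-\iota_j$ has a centered normal density $g_j$ with variance $(1+O(d^{-1/3}))|Z'|^2/2$. It differs from the density with variance $|Z'|^2/2$ by at most $O(d^{-1/3})$ times the density with variance $|Z'|^2$.

Up to $o(1)$, the sum $\sum_{\mathcal W}(\iota_{j+1}-\iota_j)g_j(x-\iota_j)$ is thus a Riemann sum for a normal density of width $\asymp\sqrt d$. Its mesh is $O(\eta)$, and its nodes extend to distance $\asymp d^{2/3}$ on both sides of zero. So it is $O(1)$ for all $x$, and $1+o(1)$ uniformly for $|x|\le\sqrt d$. Integrating against $\psi$ proves (27).

*Reduction to inner products.* Let $X^0\sim\nu_y$ and $X^1,X^2,\ldots\sim\mu_y$ be conditionally independent, and put $\xi^a=X^a-m$. Differentiating
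$$w_0(\tau,y+x)=w_0(\tau,y)\,\frac{\mathbb Ee^{\langle x,\xi^0\rangle}}{\mathbb Ee^{\langle x,\xi^1\rangle}}$$
gives, with expectations over these samples only,
$$\begin{aligned}J^{(2)}/w_0&=\mathbb E\big[\langle\xi^1,\xi^0\rangle^2-\langle\xi^1,\xi^2\rangle^2\big],\\ J^{(3)}/w_0&=\mathbb E\big[\langle\xi^1,\xi^0\rangle^3-3\langle\xi^1,\xi^2\rangle^2\langle\xi^1,\xi^0\rangle-\langle\xi^1,\xi^2\rangle^3\big].\end{aligned}\tag{28}$$
Replace each occurrence of $m$ by a fresh sample from $\mu_y$. Then $J^{(r)}/w_0$ is the expectation of a fixed homogeneous polynomial of degree $r$ in the variables
$$\Gamma_{ab}=\langle X^a-\bar x,X^b-\bar x\rangle\qquad(a\ne b).$$

We compare $\Gamma_{ab}$ with $\Gamma^0_{ab}=\varrho\,\mathbf 1\{X^a=X^b\}$. After averaging over the codebook, the law of $(X^a,X^b)$ off the diagonal is dominated by $(1+\pi)^2\nu_y\otimes\nu_y$. On the diagonal, the law of the common value is dominated by $\pi\nu_y$. Gaussian moment bounds therefore give
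$$\mathbb E_0|\Gamma_{ab}-\Gamma^0_{ab}|^r\lesssim\varrho^rd^{-r/2},\qquad\mathbb E_0|\Gamma^0_{ab}|^r\le\varrho^r\,n\,\mathbb E_0\hat w_1^2.$$

Multiply by $h_j^r$ and sum, over all steps if $r=3$ and over $\mathcal W$ if $r=2$. By (27), the second sum is $O(\eta^{r-1})$. The first is $O(\eta^2\log T/\sqrt d)$ for $r=3$ and $O(\eta d^{-1/3})$ for $r=2$, so it is $o(\eta^{r-1})$ in both cases. By Hölder's inequality, replacing every $\Gamma_{ab}$ by $\Gamma^0_{ab}$ changes the sums in the lemma by $o(\eta^{r-1})$.

*Evaluation.* A monomial in the $\Gamma^0_{ab}$ vanishes almost surely if it involves $X^0$. Otherwise its conditional expectation is $\varrho^r\prod_c\sum_{i\ge1}w_i^{n_c}$, where $n_c\ge2$ are the sizes of the connected components of its graph. This differs from $\varrho^r\sum_{i\ge1}w_i^{\sum_cn_c}$ by $O(\varrho^r\sum_{i\ne l}w_i^2w_l^2)$, with $i,l\ge1$. After the replacement, $J^{(r)}/w_0$ thus becomes
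$$\varrho^r\Big[\sum_{i\ge1}F_r(w_i)+O\Big(\sum_{i\ne l}w_i^2w_l^2\Big)\Big]\tag{29}$$
for fixed polynomials $F_r$.

To identify $F_r$, evaluate (28) for scalar samples with $X^0=0$, $X^a\sim\mathrm{Bernoulli}(w)$ and $\bar x=0$. In that case each monomial not involving $X^0$ has expectation exactly $w^{\sum_cn_c}$. We find
$$F_2(w)=-w^2(1-w)(1-2w),\qquad F_3(w)=-w^2(1-w)(1-2w)(1-6w+6w^2).$$

Finally, $0\le\hat w_i-w_i\le\hat w_i\sum_{l\ne i}\lambda_l$, $|F_r'(w)|\lesssim w$, and $w_i^2w_l^2\le\hat w_i^2\lambda_l$. By conditional independence of the $\lambda_i$, the bracket in (29) has $\mathbb E_0$-mean
$$n\,\mathbb E_0F_r(\hat w_1)+O(\pi\,n\,\mathbb E_0\hat w_1^2).$$
Apply (27) with
$$\int_0^1\frac{F_2(w)}{w^2}\,dw=-\frac16,\qquad\int_0^1\frac{F_3(w)}{w^2}\,dw=-\frac1{15}.$$
The factor $1/(1+\pi)$ affects only the $O(\pi^2)$ terms, and the lemma follows. ∎
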